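# Counting the Levels of Strong Communities

Claude

*Autonomous unpublished manuscript*

***Abstract*—The strong communities of a convex game on $n$ players form a dendrogram with at most $n-1$ distinct strengths, which we call levels. We determine how far this bound can be improved for integral data. For integer-valued games whose largest absolute marginal worths, each counted as at least one, sum to at most $M\ge n$, the worst case is $\Theta(\min\{n,n^{1/5}M^{3/5}\})$. For unweighted digraphs with at most $m$ arcs and no isolated nodes, the worst case depends on the arithmetic of the fixed balancing factor $\beta$. It is $\Theta(m^{2/3})$ for $\beta=0$, $\Theta(m^{4/5})$ for rational $\beta\in(0,1]$, and $\Theta(m^{9/10})$ for almost every $\beta$, including every algebraic irrational. For simple undirected graphs and $\beta=1$, the number of levels that are not turning points of the parametric objective on the whole node set is $\Theta(n^{7/8})$ in the worst case.**

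## I. Introduction

Hierarchical community detection describes a network at many resolutions. A threshold is varied, and the communities change at finitely many of its values. The number of these values tells us how many different clusterings a method can offer.

For the principal partition [2], the density-friendly decomposition [3] and info-clustering [4], these values are the turning points of one piecewise linear curve. When the objective counts edges in an unweighted graph with $m$ edges, the curve comes from a convex lattice polygon. An argument of Jarník [5] then bounds the number of turning points by $O(m^{2/3})$.

Zhao, Al-Bashabsheh and Chan [1] derived a different hierarchy from the cores of a convex game. They showed that its members, the strong communities, form a laminar family, so that $n$ players give at most $n-1$ strength values. Their algorithm minimizes a parametric function over the whole player set and then recurses on the players left over. Every recursive call has its own curve, so Jarník's argument does not bound the total. We know of no earlier improvement of the bound $n-1$ for sparse unweighted graphs.

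In this work, we show that the worst case generally lies strictly between these two bounds. For integer-valued games with bounded marginal worths, the exponent is $4/5$. For the graph games of [1], it is $2/3$, $4/5$ or $9/10$ according to whether the balancing factor is zero, a positive rational or a typical irrational. The upper and lower bounds agree up to constant factors.

Section II formulates the question. Section III states the results and the structural facts behind the upper bounds. Section IV describes the construction behind the lower bounds. Section V discusses the exponents and related work, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

A convex game consists of a set $V$ of $n\ge2$ players and a supermodular function $g:2^V\to\mathbb R$ with $g(\emptyset)=0$. The strength of a set $C$ with $|C|>1$ is defined in [1] through the core of the subgame on $C$. By [1, Theorem 1], it equals
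$$\sigma(C)=\min_{\emptyset\ne B\subsetneq C}\frac{g(C)-g(B)}{|C\setminus B|}.\tag{1}$$
For $\alpha\in\mathbb R$, let
$$f_\alpha(B):=\alpha|B|-g(B),\qquad \hat f_\alpha:=\min_{\emptyset\ne B\subseteq V}f_\alpha(B).\tag{2}$$

Call a nonempty set $C$ *$\alpha$-strong* if $f_\alpha(C)<f_\alpha(B)$ for every nonempty $B\subsetneq C$. Singletons are always $\alpha$-strong, and for $|C|>1$ the condition means $\sigma(C)>\alpha$. Likewise, $\sigma(C)=\alpha$ means that $C$ minimizes $f_\alpha$ among its nonempty subsets and ties with a proper one.

The union of two intersecting $\alpha$-strong sets is $\alpha$-strong [1, Lemma 1]. The maximal $\alpha$-strong sets therefore partition $V$, and we call them *$\alpha$-blocks*. A *strong community*, or simply a *community*, is a set of at least two players that is an $\alpha$-block for some $\alpha$. Any two communities are nested or disjoint [1, Theorem 3].

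**Definition 1** A *level* is the strength of a community. The number of distinct levels is $N(g)$. A level is *hidden* if it is not a turning point of the curve $\alpha\mapsto\hat f_\alpha$. □

For a loopless digraph with nonnegative weights, let $w(B,C)$ be the weight of the arcs from $B$ to $C$. The graph game of [1] with balancing factor $\beta\in[0,1]$ is
$$g_\beta(B):=\beta\,w(B,B)-(1-\beta)\,w(V\setminus B,B).\tag{3}$$
An undirected edge stands for two opposite arcs.

**Definition 2** Fix $r\ge1$ and $\omega\in[0,1]^r$ with $\omega_1=1$. A convex game is *$\omega$-integral with mass at most $M$* if there are maps $G:2^V\to\mathbb Z^r$ and $\mu:V\to[1,\infty)$ such that $G(\emptyset)=0$ and
$$g(B)=\omega\cdot G(B),\qquad \|G(B\cup\{i\})-G(B)\|_1\le\mu(i),\qquad \mu(V)\le M$$
for all $B$ and $i$. Here $\mu(B):=\sum_{i\in B}\mu(i)$. □

The case $r=1$ is that of integer-valued games. The case $r=2$ covers (3) for unweighted digraphs and irrational $\beta$.

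We ask: ***how many levels can a game of a given size and mass have?***

Implied constants may depend on $r$, on $\beta$ and on the constant $\eta$ in Proposition 1. They never depend on the size or mass of the game.

## III. Main Results

### A. Number of levels

Put $\kappa:=(r+1)^2+1$, so that $\kappa=5$ for $r=1$ and $\kappa=10$ for $r=2$.

**Theorem 1** *Every $\omega$-integral convex game with $n$ players and mass at most $M$ satisfies*
$$N(g)=O\big(n^{1/\kappa}M^{1-2/\kappa}\big).$$
*For $M\ge n\ge2$, the maximum of $N(g)$ over integer-valued convex games with at most $n$ players and mass at most $M$ is*
$$\Theta\big(\min\{n,\ n^{1/5}M^{3/5}\}\big).$$

For integer-valued games, the bound $n-1$ thus has the right order exactly when $M=\Omega(n^{4/3})$.

Let $N_\beta(m)$ be the maximum of $N(g_\beta)$ over unweighted digraphs with at most $m$ arcs and no isolated nodes.

**Theorem 2** *Fix $\beta\in[0,1]$.*

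1) *If $\beta=0$, then $N_\beta(m)=\Theta(m^{2/3})$.*
2) *If $\beta>0$ is rational, then $N_\beta(m)=\Theta(m^{4/5})$.*
3) *If $\beta$ is irrational, then $N_\beta(m)=O(m^{9/10})$, and this order is attained for infinitely many $m$. Moreover, $N_\beta(m)=\Theta(m^{9/10})$ whenever*
$$\inf_{z\in\mathbb Z_{>0}}z^2\operatorname{dist}(z\beta,\mathbb Z)>0.\tag{4}$$

*The lower bounds in 2) and 3) are attained by simple undirected graphs whose degrees are bounded in terms of $\beta$.*

Condition (4) holds for almost every $\beta$ by the Borel–Cantelli lemma, and for every algebraic irrational by Roth's theorem [6].

For simple undirected graphs with $\beta=1$, the worst-case number of hidden levels stops growing at about $n^{9/8}$ edges.

**Theorem 3** *Let $\beta=1$, let $n$ be sufficiently large, and let $m\ge n$. The maximum number of hidden levels of a simple undirected graph with at most $n$ nodes and at most $m$ edges is*
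$$\Theta\big(\min\{n^{1/5}m^{3/5},\ n^{7/8}\}\big).$$

### B. Witnesses of community strength

**Lemma 1** *Let $C$ be $\alpha$-strong and $B\not\supseteq C$. If $B\cap C\neq\emptyset$ or $f_\alpha(C)<0$, then $f_\alpha(B\cup C)<f_\alpha(B)$. In particular, the union of two $\alpha$-strong sets with negative values of $f_\alpha$ is $\alpha$-strong.*

PROOF Submodularity gives $f_\alpha(B\cup C)-f_\alpha(B)\le f_\alpha(C)-f_\alpha(B\cap C)<0$. For the last claim, start from a proper subset of the union and add the two sets in turn. Neither step increases $f_\alpha$, and at least one decreases it. ■

For each community $C$, fix a minimizer $W(C)$ in (1), called its *witness*. Then
$$\sigma(C)=\frac{g(C)-g(W(C))}{|C\setminus W(C)|},\tag{5}$$
and both $C$ and $W(C)$ minimize $f_{\sigma(C)}$ among the nonempty subsets of $C$. Call $C$ a *trunk* community if $f_{\sigma(C)}(C)\le0$, and a *branch* community otherwise.

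**Lemma 2** *The following statements hold.*

1) *If $C'\subsetneq C$ are communities, then $\sigma(C')>\sigma(C)$, and $C'$ is contained in $W(C)$ or disjoint from it.*
2) *The strength of a trunk community $C$ is not hidden, and every trunk community of greater strength lies in $W(C)$.*
3) *Let $C_1\supsetneq\dots\supsetneq C_\ell$ be branch communities with strengths $\sigma_j$ and witnesses $W_j$. Then the pairs $(|W_j|,g(W_j))$ are distinct, and*
$$0<f_{\sigma_1}(W_j)\le f_{\sigma_j}(C_j).\tag{6}$$

PROOF Write $\sigma=\sigma(C)$ and $W=W(C)$.

For 1), let $C'$ be an $\alpha$-block. Its maximality gives $\sigma\le\alpha<\sigma(C')$, so $C'$ is $\sigma$-strong. If $C'$ met $W$ without lying in it, Lemma 1 would give $f_\sigma(W\cup C')<f_\sigma(W)$, which is impossible.

For 2), take $\alpha$ slightly below $\sigma$. Then $C$ is an $\alpha$-block and $f_\alpha(C)<0$. An inclusionwise minimal nonempty minimizer $A$ of $f_\alpha$ is $\alpha$-strong and has negative value. By Lemma 1, $A\cup C$ is $\alpha$-strong. Hence $A\subseteq C$ and $\hat f_\alpha=f_\alpha(C)$. Continuity gives $\hat f_\sigma=f_\sigma(W)$, and since $|W|<|C|$, the curve turns at $\sigma$. A trunk community of greater strength is $\sigma$-strong with negative value of $f_\sigma$. By Lemma 1, it lies in the minimizer $W$.

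For 3), if $i<j$, then $C_j$ is $\sigma_i$-strong. Thus $f_{\sigma_i}(W_i)\le f_{\sigma_i}(C_j)<f_{\sigma_i}(W_j)$, so the pairs differ. Finally,
$$0<f_{\sigma_1}(C_1)\le f_{\sigma_1}(W_j)\le f_{\sigma_j}(W_j)=f_{\sigma_j}(C_j).\qquad■$$

Given positive weights $\nu$ on $V$, call a community $C$ *heavy* if $\nu(W(C))\ge\nu(C)/2$, and *light* otherwise.

**Lemma 3** *Any family of communities with $s\le\nu(C)<2s$ splits into chains whose largest members are pairwise disjoint. The sets $C\setminus W(C)$ of its heavy members are pairwise disjoint. So are the sets $W(C)$ of its light members.*

PROOF If $C'\subsetneq C$ are members, then $\nu(C')>\nu(C)/2$. Two members inside a third therefore intersect, and so are nested. If $C$ is heavy, then $C'$ meets $W(C)$ and lies in it by Lemma 2. If $C$ is light, then $C'$ cannot lie in $W(C)$ and is disjoint from it. ■

## IV. Construction of Games with Many Levels

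We certify levels by the following criterion.

**Lemma 4** *If $\sigma(C)=\alpha$ and no $\alpha$-strong set contains $C$, then $\alpha$ is a level.*

PROOF Choose $\alpha_0<\alpha$ so that no set has strength in $(\alpha_0,\alpha)$. The $\alpha_0$-block containing $C$ has strength at least $\alpha$, and it is not $\alpha$-strong. ■

### A. Using lattice paths

For a point $p=(x,Z)\in\mathbb Z\times\mathbb Z^r$, define its *height* as $h_\alpha(p):=\omega\cdot Z-\alpha x$. If $x>0$, its *slope* is $\omega\cdot Z/x$, the value of $\alpha$ at which its height is zero.

**Definition 3** A *track* of length $L$ is a sequence of points $P_t=(t,Z_t)$, $0\le t\le L$, with $Z_0=0$. Its *steps* are the vectors $Z_t-Z_{t-1}$. Some indices, including $0$ and $L$, are *marked*.

A real sequence $H_0,\dots,H_L$ is *$\lambda$-critical* if any two terms differ by at most $\lambda$ and, for some $0<u<v\le L$,
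$$H_0=H_u=0\le H_t\le H_v\qquad\text{for all }0\le t\le v.\tag{7}$$
□

Write $Z'$ for $Z$ without its first coordinate. Conditions on $Z'$ are void when $r=1$.

**Proposition 1** *Let the coordinates of $\omega$ be linearly independent over $\mathbb Q$. Let $b,d$ be positive integers and $\eta>0$ a constant such that*
$$|\omega\cdot Z|\ge\eta\,d\,(bd)^{-r}\quad\text{for all nonzero }Z\in\mathbb Z^r\text{ with }\|Z'\|_\infty<bd.\tag{8}$$
*Put $R:=d^{\kappa-2}b^{\kappa-1}$. There are a positive integer $\lambda=O(d)$, a family of tracks of total length $O(bR)$, and a set $S\subseteq[-1,d+1]$ of size $\Omega(R)$ with the following properties.*

1) *All steps have $\ell_1$-norm at most $\lambda$, and marked indices on a track are at least $b$ apart.*
2) *For each $\alpha\in S$, there is a track for which both the sequence $h_\alpha(P_t)$ and its subsequence at the marked indices are $\lambda$-critical.*

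For $r=1$, condition (8) always holds with $\eta=1$.

### B. Using chains of gadgets

For $I\subseteq\{1,\dots,L\}$, let $\operatorname{run}(I)$ be the number of maximal intervals in $I$. Given sets $V_1,\dots,V_L$, write $V_I:=\bigcup_{t\in I}V_t$.

**Proposition 2** *Let $V_1,\dots,V_L$ be disjoint $\alpha'$-strong sets with union $U$, and let $H_0,\dots,H_L$ be $\lambda$-critical. Suppose that*
$$\tfrac12f_{\alpha'}(V_I)=\lambda\operatorname{run}(I)-\sum_{t\in I}(H_t-H_{t-1})\quad\text{for all }I.\tag{9}$$
*Suppose also that $f_{\alpha'}(X)=f_{\alpha'}(X\cap U)+f_{\alpha'}(X\setminus U)$ for every $\alpha'$-strong set $X$. Then $\alpha'$ is a level.*

PROOF A maximal interval $\{t+1,\dots,t'\}$ contributes $\lambda-H_{t'}+H_t\ge0$ to (9). If $t'\le v$, it contributes at least $\lambda-H_v$.

Let $C=V_1\cup\dots\cup V_v$ and $\emptyset\ne B\subseteq C$. By Lemma 1, adding to $B$ every $V_t$ that it meets does not increase $f_{\alpha'}$. Hence $f_{\alpha'}(B)\ge2(\lambda-H_v)=f_{\alpha'}(C)$. Equality holds for $B=V_{u+1}\cup\dots\cup V_v$, so $\sigma(C)=\alpha'$.

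Suppose an $\alpha'$-block $X$ contains $C$. It contains every $V_t$ that it meets, so $f_{\alpha'}(X\cap U)\ge0$. If $X\not\subseteq U$, then $f_{\alpha'}(X\setminus U)\le f_{\alpha'}(X)$. If $X\subseteq U$, then deleting $V_1,\dots,V_u$ leaves its value unchanged. Both cases contradict that $X$ is $\alpha'$-strong, so Lemma 4 applies. ■

To obtain (9) in an undirected graph, take gadgets $V_t$ with internal edge weight $e_t$, and join consecutive gadgets by edges of total weight $\lambda$. Attach $\ell_t$ leaves to $V_t$, and $\lambda$ further leaves to each of $V_1$ and $V_L$, all by unit edges. Then $V_I$ has internal edge weight $\sum_{t\in I}(e_t+\lambda)-\lambda\operatorname{run}(I)$ and boundary weight $\sum_{t\in I}\ell_t+2\lambda\operatorname{run}(I)$. Therefore
$$\tfrac12g_\beta(V_I)=\sum_{t\in I}\Big(\beta(e_t+\lambda)-\tfrac{1-\beta}{2}\ell_t\Big)-\lambda\operatorname{run}(I).\tag{10}$$

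We build one such chain for each track and take their disjoint union. When $\beta=1$, we omit all leaves. Equation (10) still holds, and the additivity assumption of Proposition 2 is then automatic.

## V. Discussions

For a small example, take the disjoint union of $K_5$ and a triangle, with $\beta=1$. The communities are $V$, the triangle and $K_5$, with strengths $2$, $3$ and $5$. The curve $\hat f_\alpha=\min\{8\alpha-26,\ 5\alpha-20,\ \alpha\}$ turns only at $2$ and $5$, so the level $3$ is hidden.

The exponent in Theorem 1 has an informal explanation when the marginal worths are bounded. By (6), a chain of branch communities can use only about $b^r$ witnesses of size $b$. These occupy about $s=b^{r+1}$ players, and communities of that size have about $s^{r+1}$ possible strengths. Realizing each strength at a cost of $b$ players uses $b^\kappa$ players and gives $b^{\kappa-1}$ levels.

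The closest earlier results concern a single convex hull. Lemma 5(1) below is Jarník's count [5], which was also used in parametric sequence alignment [7]. Łuczak and Ruciński [8] studied the hull of the points that record the orders and sizes of subgraphs. For $\beta=\alpha=0$, the strong sets are the in-solid sets of Bárász, Becker and Frank [9].

A lower envelope of lines with integer slopes and intercepts of magnitude $O(m)$ has $O(m^{2/3})$ turning points. By Theorem 2, it can take $\Omega(m^{2/15})$ such curves to account for all the levels when $\beta=1$. The recursion in [1] therefore cannot be replaced by reading off the turning points of one such curve.

Our extremal graphs are disconnected, and the constants in Theorem 2 depend on $\beta$. For the irrationals that violate (4), a set of measure zero, we prove that the exponent $9/10$ is attained only along a subsequence.

## VI. Conclusions

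We determined the worst-case order of the number of levels for integer-valued convex games, and for unweighted digraphs whose balancing factor is rational or satisfies (4). We also determined the worst-case order of the number of hidden levels of simple graphs with $\beta=1$. The upper bounds rest on the fact that nested branch communities need different witnesses whose values lie in a narrow range. The constructions show that the resulting counts are sharp.

## References

[1] C. Zhao, A. Al-Bashabsheh, and C. Chan, "Game theoretic clustering for finding strong communities," manuscript, 2022. Journal version in *Entropy*, 2024. Statement numbers refer to the manuscript.

[2] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.

[3] N. Tatti, "Density-friendly graph decomposition," arXiv:1904.03467, 2019.

[4] C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced, and T. Liu, "Info-clustering: A mathematical theory for data clustering," *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, vol. 2, pp. 64–91, 2016.

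[5] V. Jarník, "Über die Gitterpunkte auf konvexen Kurven," *Math. Z.*, vol. 24, pp. 500–518, 1926.

[6] J. W. S. Cassels, *An Introduction to Diophantine Approximation*. Cambridge University Press, 1957.

[7] D. Gusfield, K. Balasubramanian, and D. Naor, "Parametric optimization of sequence alignment," *Algorithmica*, vol. 12, pp. 312–326, 1994.

[8] T. Łuczak and A. Ruciński, "Convex hulls of dense balanced graphs," *J. Comput. Appl. Math.*, vol. 41, 1992.

[9] M. Bárász, J. Becker, and A. Frank, "An algorithm for source location in directed graphs," *Oper. Res. Lett.*, vol. 33, pp. 221–230, 2005.

[10] A. Ruciński and A. Vince, "Strongly balanced graphs and random graphs," *J. Graph Theory*, vol. 10, pp. 251–264, 1986.

## VII. Appendix

We use two standard counting facts.

**Lemma 5** *Consider points $(x,Z)\in\mathbb Z_{>0}\times\mathbb Z^r$.*

1) *If $M\ge n$, a set of points with $\sum x\le n$ and $\sum\|Z\|_1\le4M$ has $O((nM^r)^{1/(r+2)})$ elements.*
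2) *Let $c>0$ be fixed and $Y\ge X\ge1$. Any $cXY^r$ points in $[1,X]\times[-Y,Y]^r$ determine $\Omega(XY^r)$ rays from the origin.*

PROOF For 1), put $d=M/n$ and $b=(n/d^r)^{1/(r+2)}$. At most $5n/b$ points have $x>b$ or $\|Z\|_1>db$. There are at most $b(3db)^r=O(n/b)$ others, and $n/b=(nM^r)^{1/(r+2)}$.

For 2), at most $(X/t)(3Y/t)^r$ points have coordinates with greatest common divisor $t$. Thus at most $3^rXY^r/T$ have greatest common divisor above an integer $T$. Discard these, with $T=\lceil2\cdot3^r/c\rceil$. At least half of the points remain, and each ray contains at most $T$ of them. ■

### Proof of Proposition 1

PROOF Put $k=(bd)^r$ and $\delta=d/k\le1$.

*Step 1: Find well distributed lattices.* For $\theta\in[0,d]$, the lattice
$$\Lambda_\theta:=\Big\{\Big(\frac xb,\ \frac{Z'}{bd},\ \frac{h_\theta(x,Z)}{\delta}\Big):(x,Z)\in\mathbb Z^{r+1}\Big\}$$
has determinant $1$. Fix $0<\varepsilon<\min\{\eta,3^{-r}\}$. Call $\theta$ *good* if $\Lambda_\theta$ has no nonzero vector of sup-norm at most $\varepsilon$.

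By (8), such a vector has $x\ne0$, so we may assume $1\le x\le\varepsilon b$. For fixed $x$ and $Z'$, a suitable first coordinate of $Z$ exists on a set of $\theta$ of measure at most $2\varepsilon\delta d$. The values of $\theta$ that are not good therefore have measure at most
$$\varepsilon b\,(3bd)^{r-1}\,2\varepsilon\delta d=2\cdot3^{r-1}\varepsilon^2d\le d/2.$$

Minkowski's second theorem [6] says that the successive minima of a lattice of determinant $1$, in the sup-norm, have product at most $1$. For good $\theta$, the lattice thus contains $r+1$ independent vectors of norm at most $\varepsilon^{-r}$. Rounding coefficients with respect to these vectors shows that every point of $\mathbb R^{r+1}$ is within sup-distance $K:=\lceil(r+1)\varepsilon^{-r}\rceil$ of $\Lambda_\theta$.

*Step 2: Build the tracks.* Put $s=48Kbk$. Select $bk$ good values of $\theta$ that are pairwise more than $12Kd/s$ apart. This is possible because fewer than $bk$ intervals of length $24Kd/s$ have total length less than $d/2$.

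For each selected $\theta$, Step 1 gives integer points $o_1,\dots,o_{2k}$ with
$$|x(o_j)-3Kbj|\le Kb,\qquad\|Z'(o_j)\|_\infty\le Kbd,\qquad|h_\theta(o_j)-\tau_j|\le K\delta,\tag{11}$$
where $\tau_j=-2K\delta j$ for odd $j$ and $\tau_j=40Kd+2K\delta j$ for even $j$.

We build one track for each of the $bd(2ds+1)^{r-1}$ integer points $p$ satisfying
$$s<x(p)\le s+b,\qquad\|Z'(p)\|_\infty\le ds,\qquad0\le h_\theta(p)<d.$$
Its marked points are the origin and the points $p_j:=p+o_j$. Their $x$-coordinates increase by at least $Kb$ at a time, and the length of the track is $x(p_{2k})\le2s$. Call $p_j$ a *valley* if $j$ is odd and a *peak* if $j$ is even.

At an unmarked index $t$, obtain $Z'_t$ by interpolating linearly between the neighboring marked points and rounding down. Since $\omega_1=1$, we can choose the first coordinate so that $20Kd\le h_\theta(P_t)<20Kd+1$. The heights $h_\theta$ then lie in three bands:

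- the origin and the valleys lie in $[-6Kd,6Kd]$;
- the unmarked points lie in $[20Kd,21Kd]$;
- the peaks lie in $[40Kd,46Kd]$.

Each coordinate of $Z'_t$ changes by at most $2d+1$ per step. The height changes by $O(d)$ and $0\le\theta\le d$, so the first coordinate also changes by $O(d)$. Choose an integer $\lambda=O(d)$ that is at least $64Kd$ and bounds the $\ell_1$-norms of all steps. This proves property 1).

*Step 3: Check criticality.* Let $\alpha$ be the slope of a valley $p_j$. Since $x(p_j)>s$,
$$|\alpha-\theta|\le\frac{6Kd}{s}=\frac{\delta}{8b}.\tag{12}$$
Passing from $\theta$ to $\alpha$ changes any difference of heights on the track by at most $12Kd$. The three bands therefore keep their order, and all heights $h_\alpha$ lie within $64Kd\le\lambda$ of each other.

By (11), $h_\theta(p_{i+2})-h_\theta(p_i)$ is at most $-2K\delta$ for odd $i$ and at least $2K\delta$ for even $i$. The two $x$-coordinates differ by at most $8Kb$, so passing to $\alpha$ changes this difference by at most $K\delta$. Hence, at $\alpha$, successive valleys descend and successive peaks ascend.

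Since $h_\alpha(p_j)=0$, condition (7) holds with $u=x(p_j)$ and $v=x(p_{j+1})$. Both indices are marked, so property 2) holds for the set $S$ of all slopes of valleys. By (12), $S\subseteq[-1,d+1]$.

*Step 4: Count.* The valleys of all the tracks are distinct points. Indeed, the slope of a valley determines $\theta$ by (12). Its $x$-coordinate then determines $j$, because the values $x(p)$ differ by less than $b$. Finally, $p=p_j-o_j$.

The number of valleys is
$$bk\cdot bd(2ds+1)^{r-1}\cdot k=\Theta(d^rs^{r+1})=\Theta(R),$$
and they lie in $[1,2s]\times[-2\lambda s,2\lambda s]^r$. By Lemma 5(2), they determine $\Omega(R)$ rays. Different rays have different slopes, by the independence of the coordinates of $\omega$. Thus $|S|=\Omega(R)$. Each track has $k$ valleys and length $O(bk)$, so the total length is $O(bR)$. ■

### Proof of Theorem 1

PROOF *Upper bound.* Put $d=M/n$. Replacing $\mu(i)$ by $\max\{\mu(i),d\}$, we may assume that $\mu(i)\ge d$ and $\mu(V)\le2M$. The desired bound is $O(M(Md)^{-1/\kappa})$.

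For a community $C$ and $i\in C$, taking $B=C\setminus\{i\}$ in (1) gives $\sigma(C)\le\mu(i)$. Hence
$$f_{\sigma(C)}(C)\le f_{\sigma(C)}(\{i\})\le2\mu(i).\tag{13}$$
Define heavy and light with $\nu=\mu$. The *scale* of $C$ is the power of two $s$ with $s\le\mu(C)<2s$.

First consider either the trunk communities or the heavy communities of one scale, and keep one community for each strength. By Lemma 2(2) or Lemma 3, the sets $C\setminus W(C)$ are disjoint. The points
$$\big(|C\setminus W(C)|,\ G(C)-G(W(C))\big)$$
are distinct by (5) and satisfy the hypothesis of Lemma 5(1). Their number is $O(M(Md)^{-1/(r+2)})$. There are $O(\log M)$ scales and $r+2<\kappa$, so the total is within the desired bound.

It remains to count the strengths of light branch communities. Classify them by their scale $s$ and by the power of two $D$ with $D\le\min_{i\in C}\mu(i)<2D$. Note that $D>d/2$. Members of a class have fewer than $2s/D$ players, so (5) allows $O(s^{r+1}/D)$ strengths.

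By Lemma 3, the class splits into at most $2M/s$ chains. Consider one chain, with $\ell$ members. Its witnesses $W_j$ are disjoint, and their pairs $(|W_j|,G(W_j))$ are distinct by Lemma 2(3). By (6) and (13),
$$0<\sigma_1|W_j|-\omega\cdot G(W_j)<4D.$$

Let $b\ge1$. Among the witnesses with $\mu(W_j)\le b$, there are at most $b/D$ choices for $|W_j|$ and $(2b+1)^{r-1}$ choices for the last $r-1$ coordinates of $G(W_j)$. The displayed inequality then leaves at most $4D$ choices for the first coordinate. At most $2s/b$ witnesses have $\mu(W_j)>b$. Taking $b=s^{1/(r+1)}$ gives
$$\ell=O(b^r+s/b)=O(s^{r/(r+1)}).$$

The class therefore contributes
$$O\big(\min\{s^{r+1}/D,\ Ms^{-1/(r+1)}\}\big)$$
levels. The two terms agree at $s=(MD)^{(r+1)/\kappa}$, and their minimum decays geometrically on both sides. Summing over $s$ gives $O(M(MD)^{-1/\kappa})$. Summing over the powers of two $D>d/2$ proves the upper bound. For $r=1$, we combine it with $N(g)\le n-1$.

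*Lower bound.* Apply Proposition 1 with $r=1$, and take $\beta=1$. For a step $y_t$, let $V_t$ be two nodes joined by an edge of weight $e_t=4\lambda+y_t$. Join consecutive gadgets into a path by edges of weight $\lambda$.

Let $\alpha\in S$, take a track as in property 2), and put $\alpha'=\alpha+5\lambda$. Equation (10) gives (9) with $H_t=h_\alpha(P_t)$. Since $|y_t|\le\lambda$ and $|y_t-\alpha|\le\lambda$,
$$\sigma(V_t)-\alpha'=3\lambda+y_t+(y_t-\alpha)>0.$$
By Proposition 2, $\alpha'$ is a level.

This game is integer-valued. It has $O(d^3b^5)$ players, marginal worths $O(d)$, and $\Omega(d^3b^4)$ levels. For a sufficiently small constant $c>0$ and $n\ge1/c$, choose
$$d=\big\lfloor\min\{M/n,(cn)^{1/3}\}\big\rfloor,\qquad b=\big\lfloor(cn/d^3)^{1/5}\big\rfloor.$$
There are then at most $n$ players, the mass is at most $M$, and the number of levels is
$$\Omega(d^{3/5}n^{4/5})=\Omega(\min\{n,n^{1/5}M^{3/5}\}).$$
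For $n<1/c$, the zero game on two players has one level, which suffices. ■

### Proof of Theorem 2

PROOF Write $\rho(B)=w(V\setminus B,B)$, and let $\deg(i)$ be the number of arcs incident with $i$. Since there are no isolated nodes, $n\le2m$.

*Upper bounds for $\beta>0$.* We have $g_\beta(B)=-\rho(B)+\beta\,w(V,B)$. The game is therefore $(1,\beta)$-integral with $\mu(i)=2\deg(i)$, and Theorem 1 gives $O(m^{9/10})$. If $\beta$ is rational, multiply the game by the denominator of $\beta$. This preserves the number of levels and gives an integer-valued game of mass $O(m)$, so Theorem 1 gives $O(m^{4/5})$.

*Lower bounds for $\beta>0$.* Apply Proposition 1 with $d=1$. Use $r=1$ if $\beta$ is rational, and $\omega=(1,\beta)$ otherwise.

In the irrational case, (4) implies (8) for every $b$, with one constant $\eta$. Without (4), let $b$ be the denominator of a continued fraction convergent of $\beta$. Then $\operatorname{dist}(z\beta,\mathbb Z)>1/(2b)$ for $0<z<b$ [6]. Thus (8) holds with $\eta=1/2$ for infinitely many $b$.

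Write a step as $(y_t,z_t)$, with $z_t=0$ if $r=1$. Put $q=\lceil50\lambda/\beta\rceil$, which is a constant. Let $V_t$ be a $q$-clique with a matching of $\lambda-y_t-z_t$ edges removed, and take $\ell_t=2(\lambda-y_t)$. Join consecutive gadgets by matchings of size $\lambda$. The summand in (10) equals $\gamma+y_t+\beta z_t$, where
$$\gamma=\beta\tbinom q2-(1-\beta)\lambda.$$
For $\alpha\in S$, equation (9) therefore holds with $\alpha'=2(\gamma+\alpha)/q$ and $H_t=h_\alpha(P_t)$.

We check the other hypotheses of Proposition 2. In an isolated $q$-clique at threshold $\beta(q-1)$, a set $B$ has value $|B|(q-|B|)$. Our gadget has at most $2\lambda$ missing edges and at most $6\lambda$ boundary edges, and each changes this value by at most $2$. Also, $|\alpha'-\beta(q-1)|\le6\lambda/q$. Hence
$$\big|f_{\alpha'}(B)-|B|(q-|B|)\big|\le22\lambda\qquad\text{for }B\subseteq V_t.$$
Since $q-1>44\lambda$, each $V_t$ is $\alpha'$-strong.

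Adding a leaf to a set increases its worth by at most $2<\alpha'$. So no $\alpha'$-strong set $X$ with $|X|>1$ contains a leaf. There are consequently no edges between $X\cap U$ and $X\setminus U$, which gives the additivity assumption.

By Proposition 2, this simple graph of bounded degree has $\Omega(b^{\kappa-1})$ levels and $O(b^\kappa)$ arcs. This proves the lower bounds in 2) and 3).

*Upper bound for $\beta=0$.* Here $g=-\rho$ and $\sigma(V)\ge0$, so all levels are nonnegative. Ignore the level $0$. Classify the communities by powers of two $x,D$ with
$$x\le|C|<2x,\qquad D\le\min_{i\in C}\deg(i)<2D.$$
By (13) with $\mu=\deg$, both $\rho(C)$ and $\rho(W(C))$ lie in $[0,4D)$. Thus (5) allows $O(Dx)$ strengths in a class.

By Lemma 3, the class splits into at most $2m/(Dx)$ chains. If $C'\subsetneq C$ are members, then $f_{\sigma(C)}(C)\le f_{\sigma(C)}(C')$ implies $\rho(C)<\rho(C')$. A chain therefore has at most $\min\{x,4D\}$ members.

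With $y=\max\{x,D\}$ and $z=\min\{x,D\}$, the class contributes $O(\min\{yz,m/y\})$ levels. The terms with $y\le m^{1/3}$ sum to $O(m^{2/3})$. For the others, use
$$\min\{yz,m/y\}\le(yz)^{1/4}(m/y)^{3/4}.$$
Summing over $z\le y$ gives $O(m^{3/4}y^{-1/4})$. Summing over $y>m^{1/3}$ again gives $O(m^{2/3})$.

*Lower bound for $\beta=0$.* For each $a\in\{1,\dots,k\}$, form a component from a complete digraph $Q$ on $2k+1$ nodes and further nodes $v_1,\dots,v_k$. The node $v_j$ sends one arc to $Q$ and receives $a+k-j$ arcs from $Q$. The whole digraph has $O(k^3)$ arcs.

Fix a component and $j\le k$. Put $C_j=Q\cup\{v_1,\dots,v_j\}$ and $\alpha=a/(2k+j)\in(0,1)$. Then
$$f_\alpha(C_j)=\alpha+a+k-j=f_\alpha(\{v_j\}).$$
Let $\emptyset\ne B\subseteq C_j$. There are three cases.

- If $B\supseteq Q$, then $f_\alpha(B)=f_\alpha(C_j)+(1-\alpha)|C_j\setminus B|$.
- If $B$ contains some but not all of $Q$, then $\rho(B)\ge2k\ge a+k-j$.
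- If $B$ misses $Q$, then $\rho(B)\ge a+k-j$.

In every case $f_\alpha(B)\ge f_\alpha(C_j)$, so $\sigma(C_j)=\alpha$.

Given $X\supseteq C_j$, let $i\ge j$ be the largest index with $v_i\in X$ in this component. The other components contribute nonnegatively to $f_\alpha(X)$, so
$$f_\alpha(X)\ge f_\alpha(C_i)=\alpha(2k+1+i)+k-i\ge f_\alpha(\{v_i\}).$$
Thus $X$ is not $\alpha$-strong, and $\alpha$ is a level by Lemma 4. By Lemma 5(2), the fractions $a/(2k+j)$ take $\Omega(k^2)$ values. ■

### Proof of Theorem 3

PROOF *Upper bound.* Theorem 1 gives $O(n^{1/5}m^{3/5})$. By Lemma 2(2), it remains to show that the branch communities have $O(n^{7/8})$ strengths. For this part, halve the game, so that $g(B)$ is the number of edges inside $B$.

Let $C$ be a branch community of strength $\sigma$. It is connected, since a split with no crossing edges would give $f_\sigma(C)\ge2f_\sigma(C)>0$. Hence $\sigma\ge1$ by (1). Comparison with a singleton gives
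$$0<f_\sigma(C)=f_\sigma(W(C))\le\sigma.\tag{14}$$
A set $B$ with $f_\sigma(B)\le\sigma$ spans at least $\sigma(|B|-1)$ edges. Since the graph is simple, $|B|=1$ or $|B|\ge2\sigma$. This applies to both $C$ and $W(C)$.

Classify the branch communities by powers of two $x,D$ with $x\le|C|<2x$ and $D\le\sigma(C)<2D$. Then $1\le D\le x\le n$. Define heavy and light by cardinality. By Lemma 3, the heavy members of a class form at most $n/x$ chains, and so do the light members.

For the light members, we have three bounds.

- By (5), their strengths are among $O(Dx^2)$ fractions.
- In one chain, Lemma 2(3) and (14) allow at most $2D$ witnesses of each cardinality. The witnesses are disjoint and have total size below $2x$, so the chain has $O(\sqrt{Dx})$ members.
- By Lemma 2(3), at most one witness in a chain is a singleton. The others have at least $2D$ nodes, so the chain has $O(x/D)$ members.

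The light members thus contribute $O(\min\{Dx^2,\ n\sqrt{D/x},\ n/D\})$ levels. Writing $D=n^{1/8}2^i$ and $x=n^{3/8}2^j$, this minimum becomes
$$n^{7/8}\,2^{\min\{i+2j,\ (i-j)/2,\ -i\}}.$$
The three linear forms sum to zero with weights $1,4,3$, and they vanish together only at the origin. Their minimum is therefore at most $-c(|i|+|j|)$ for an absolute constant $c>0$. Since $(i,j)$ lies in a translate of $\mathbb Z^2$, the sum over all classes is $O(n^{7/8})$.

For the heavy members of a class, the denominators $|C\setminus W(C)|$ in (5) sum to at most $n$. At most $n/b$ of them exceed $b$, and the others give at most $Db^2$ strengths. Taking $b=(n/D)^{1/3}$ gives $O(n^{2/3}D^{1/3})$ levels.

For a second bound, consider a heavy chain $C_1\supsetneq\dots\supsetneq C_\ell$. We have $f_{\sigma_1}(C_\ell)>0$ and $f_{\sigma_\ell}(C_\ell)<2D$, so $\sigma_\ell-\sigma_1<2D/x$. Distinct fractions with denominators at most $b$ differ by at least $b^{-2}$, and the denominators in the chain sum to less than $2x$. Taking $b=(x^2/D)^{1/3}$ gives
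$$\ell\le1+2Db^2/x+2x/b=O((Dx)^{1/3}).$$
The class therefore has $O(nD^{1/3}x^{-2/3})=O(nD^{-1/3})$ heavy members. The geometric mean of the two bounds is $O(n^{5/6})$. There are $O(\log^2n)$ classes, so the heavy communities contribute $o(n^{7/8})$ levels.

*Lower bound.* Return to the normalization (3). Ruciński and Vince [10] proved that, for all integers $q,e$ with $1\le q-1\le e\le\binom q2$, there is a simple graph with $q$ nodes and $e$ edges in which every nonempty node set $B$ spans at most $e(|B|-1)/(q-1)$ edges. Such a graph is called strongly balanced.

Apply Proposition 1 with $r=1$ and
$$d=\big\lfloor\min\{m/n,\ cn^{1/8}\}\big\rfloor,\qquad b=\big\lfloor(cn/d^3)^{1/5}\big\rfloor.$$
For a sufficiently small constant $c>0$ and large $n$, we have $d\ge1$ and $b\ge11\lambda$.

Let $(q_t,y_t)$ be the differences between consecutive marked points of a track. Then $q_t\ge11\lambda$ and $|y_t|\le\lambda q_t$. Let $V_t$ be a strongly balanced graph with $q_t$ nodes and
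$$e_t=y_t+4\lambda q_t-\lambda$$
edges. It exists because $q_t\le e_t\le5\lambda q_t\le\binom{q_t}2$. Join consecutive gadgets by matchings of size $\lambda$.

For $\alpha\in S$, take a track as in property 2), let $H_t$ be its heights at the marked points, and put $\alpha'=2(\alpha+4\lambda)$. Equation (10) gives (9). Moreover,
$$e_t-\tfrac{\alpha'}2(q_t-1)=(H_t-H_{t-1})+\alpha+3\lambda>0.$$
Strong balance now gives $\sigma(V_t)\ge2e_t/(q_t-1)>\alpha'$. By Proposition 2, $\alpha'$ is a level.

The graph has at most $n$ nodes, at most $dn\le m$ edges, and $\Omega(d^{3/5}n^{4/5})$ levels. The turning points of $\hat f_\alpha$ are the slopes of the upper convex hull of the points $(|B|,g(B))$ with $B\ne\emptyset$. Lemma 5(1), applied to the edge vectors of this hull, bounds their number by $O(d^{1/3}n^{2/3})$. This is of smaller order, so the number of hidden levels is
$$\Omega(d^{3/5}n^{4/5})=\Omega\big(\min\{n^{1/5}m^{3/5},\ n^{7/8}\}\big).\qquad■$$
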